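# Adaptive Informative Path Planning with Factored and Hierarchical Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

In adaptive *informative path planning* (IPP), a robot travels in a metric space to identify an unknown hypothesis. Existing approximation algorithms enumerate the hypotheses, and their bounds grow with the logarithm of the number enumerated. This paper presents *Factored Adaptive Identification* (FAId), which handles exponentially many hypotheses in polynomial time. The prior is an AND/OR forest with $N$ nodes and arbitrary depth. We assume that each sensor reading depends on one variable, and that variables switched off by the hierarchy give a fixed reading.

With $n$ locations and noiseless readings, FAId identifies independent variables exactly at $O(\log n\log N)$ times the optimal expected travel. For nested variables, it reaches confidence $1-\delta$ at $O(\log n\log(N/\delta))$ times the optimal cost of exact identification. With arbitrary conditionally independent noise on the active variables, a variant approximates the optimal expected sum of travel and error penalty. Its ratio is polylogarithmic in $n$, $N$ and the normalized penalty, and does not depend on the noise level. Under a standard complexity assumption, no polylogarithmic ratio is possible if either sensing assumption is dropped, if the forest is replaced by a tree-structured Bayesian network, or if nested variables must be identified exactly.

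## 1 Introduction

A robot that gathers information usually has many questions to answer on the same trip:

- An aerial vehicle locates $k$ distinguishable distress beacons, each in one of $m$ cells.
- A rover classifies many rocks with a sensor whose accuracy falls with distance.
- An inspection robot determines which assemblies are installed, which parts each contains, and the condition of each part.

Each task has a short description and exponentially many hypotheses. The first has $m^k$.

Lim et al. (2016) introduced the RAId algorithm for adaptive IPP with an explicit hypothesis list and noiseless sensing. They posed two challenges: to scale up through hierarchical or factored representations, and to obtain guarantees under noise. This paper addresses both.

Scaling up is more than a matter of running time. A step of RAId is guaranteed to gain one bit, so its bound for $k$ beacons grows at least linearly in $k$. Locating the beacons one after another can also lose a factor $k$, because one journey may serve them all. We need tours that make progress on many variables at once, although the optimal policy may interleave those variables in any way.

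We describe the hypotheses by an AND/OR forest with $N$ nodes. Each location may observe any number of variables, through a separate reading for each. Variables that do not exist under the true hypothesis are silent. For $n$ locations, we prove the following.

1. **Noiseless readings (Theorem 2).** For independent variables, exact identification has an $O(\log n\log N)$-approximation. For the beacons, this replaces $O(k\log n\log m)$ in exponential time by $O(\log n\log(km))$ in polynomial time. For nested variables, confidence $1-\delta$ costs $O(\log n\log(N/\delta))$ times the optimum for exact identification.
2. **Noisy readings (Theorem 3).** If a wrong answer costs $L$ and the nearest location is at distance $d_0$, expected travel plus penalty has an $O(\log(n+N)\log^2(NL/d_0))$-approximation. Readings must be conditionally independent, but no separation between their distributions is needed.
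3. **Limits (Theorem 5).** Four natural extensions are hard to approximate within any polylogarithmic factor, unless NP has randomized quasi-polynomial-time algorithms.

None of the upper bounds depends on the depth of the forest or on the smallest prior probability.

The main idea is that the route taken by an optimal policy in one random world is informative in an independent world. This holds for every variable, with the same distribution over routes. Linearity of expectation then gives one tour that serves a constant fraction of the variables. We find a comparable tour by optimizing a coverage function that can be evaluated on the forest.

Section 2 reviews the background. Section 3 gives the model and the algorithm, and Section 4 its analysis. Section 5 treats noise, Section 6 proves the hardness results, and Section 7 concludes.

## 2 Background

### 2.1 Related Work

For an explicit set $H$ of hypotheses and noiseless sensing, Gupta et al. (2010) gave an $O(\log^2 n\log|H|)$-approximation. They also proved $\Omega(\log^{2-\epsilon}n)$ hardness, which applies to our model with a single variable. Our bound for independent variables is therefore nearly optimal. Lim et al. (2015), Navidi et al. (2020) and Tan et al. (2023) treat submodular objectives and limited adaptivity. The routing algorithm of Belgi and Nutov (2026), combined with the reduction of Gupta et al., gives $O(\log\min\{n,|H|\}\log|H|)$ in time polynomial in $|H|$. In our setting, $\log|H|$ can be linear in $N$.

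When tests have fixed costs, independent noiseless variables can be handled by adaptive submodularity (Golovin and Krause, 2011). That analysis does not cover travel costs. Guarantees for noisy identification with fixed test costs either treat entire outcome vectors as hypotheses (Golovin et al., 2010) or depend on a noise or separation parameter (Chen et al., 2015; Gan et al., 2021).

AND/OR representations are standard in inference (Dechter and Mateescu, 2007), and observations factored by object are used in multi-object search (Wandzel et al., 2019). Krause and Guestrin (2009) showed that optimizing value of information is hard even on tree-structured models.

Our analysis borrows several ideas. Counting separated pairs of hypotheses appears in Golovin et al. (2010), and entropy serves as a potential in Chen et al. (2015). Sampling a path from the optimal decision tree is a known way to bound adaptivity gaps when different probes have independent outcomes (Gupta et al., 2017). Here outcomes at different locations are strongly dependent, and Lemmas 3 and 4 take the place of independence.

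### 2.2 Preliminaries on Tours and Distributions

A *tour* starts and ends at a given location $r$. We identify it with the set of locations it visits. A *reward* is a monotone submodular set function $f$ with $f(\emptyset)=0$.

**Theorem 1** (Belgi and Nutov 2026, Theorem 1(i)). *Given an $n$-point metric, a budget $B>0$ and a value oracle for a reward $f$, a deterministic polynomial-time algorithm finds a tour of length $O(B\log n)$ whose reward is at least half that of every tour of length at most $B$.*

Doubling $B$, starting from the smallest positive distance, gives a procedure COVER$(f,\nu)$. If some tour of length $B$ has reward at least $\nu>0$, the procedure returns a tour with reward at least $\nu/2$ and length at most $\alpha B$, where $1\le\alpha=O(\log n)$. We use no other property of it.

For distributions $P,Q$ on a finite set, define the Bhattacharyya coefficient and a rational substitute for it:

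$$
\mathrm{BC}(P,Q)=\sum_o\sqrt{P(o)Q(o)},\qquad
\kappa(P,Q)=\sum_o\frac{2P(o)Q(o)}{P(o)+Q(o)},
$$

with $0/0=0$. The coefficient BC multiplies over independent coordinates. Writing TV for total variation distance and KL for relative entropy, we have

$$
\mathrm{BC}^2\le\kappa\le\mathrm{BC},\qquad
\mathrm{TV}^2\le1-\mathrm{BC}^2\le2(1-\mathrm{BC})\le\mathrm{KL}. \tag{1}
$$

The first pair follows from Cauchy–Schwarz and the harmonic–geometric mean inequality. The others are standard. Logarithms in asymptotic bounds are taken to be at least 1.

## 3 Informative Path Planning on Forests

### 3.1 Problem Definition

Let $X$ be a set of $n$ sensing locations, $r\notin X$ the start, and $d$ a metric on $X\cup\{r\}$.

Each *variable* $v$ has a finite set of values and a distribution $\rho_v$ on them. A *node* is a variable–value pair $(v,a)$, and $N$ is the number of nodes. A variable is either a *root* or the child of exactly one node, and these relations form a forest. An instance is *purely factored* if all variables are roots.

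To generate a hypothesis, draw $\xi_v\sim\rho_v$ independently for all $v$. Roots are *active*. A child of $(u,a)$ is active if $u$ is active and $\xi_u=a$. The hypothesis $h$ has $h_v=\xi_v$ for active $v$ and $h_v=\bot$ otherwise.

At location $x$, the robot receives one reading for each variable $v$, drawn from a finitely supported distribution $Z_{x,v}(h_v)$. We assume:

- **Separate readings.** Given $h$, all readings are independent, and those of $v$ depend only on $h_v$.
- **Silence.** Each $Z_{x,v}(\bot)$ is a point mass. We call its symbol $0$.

Active variables may also read $0$. An instance is *noiseless* if all reading distributions are point masses, in which case silence is automatic. Revisiting a location gives nothing new; repeated measurements can be modeled by nearby copies of it. All input numbers are rational.

A *policy* chooses each location from the readings so far, and eventually outputs a hypothesis. It need not return to $r$. Optimal policies for the following problems may be taken to be deterministic.

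**Problem 1.** *For a noiseless instance in which visiting all of $X$ identifies $h$, minimize expected travel among policies that always output $h$. Denote the optimum by $C^*$.*

**Problem 2.** *For any instance and a penalty $L>0$, minimize the risk*

$$
\mathbb E[\text{travel}]+L\Pr(\text{output}\ne h).
$$

*Denote the optimum by $R^*$.*

**Example.** With one variable, Problem 1 is the problem of Lim et al. (2016). The beacon task has $k$ roots with $m$ values each, so $N=km$. In the inspection task, a variable gives the type of assembly in a bay, and each type has child variables for its parts. "Empty" may be one of the bay's values, and its readings may include false detections. Silence requires only that the parts of an absent assembly produce no readings of their own. □

**Lemma 1.** *After any readings, the posterior is generated by the same forest with new distributions $\rho_v$. These distributions and a most probable hypothesis can be computed in polynomial time.*

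*Proof.* Let $\ell_v(a)$ be the likelihood of the recorded readings of $v$ when $h_v=a$. For a node $z$, let $i_z$ indicate that all recorded readings of variables below $z$ are $0$. From the leaves upward, compute

$$
m(v,a)=\rho_v(a)\,\ell_v(a)\prod_{w\text{ child of }(v,a)}m(w)\prod_{a'\ne a}i_{(v,a')},
\qquad m(v)=\sum_a m(v,a).
$$

Given $h_v=a$, both the prior and the likelihood factor over the children of $(v,a)$. By induction, $m(v)$ is the likelihood of the readings in the subtree of $v$ given that $v$ is active, and the new distribution is $m(v,a)/m(v)$. If $m(v)=0$, then $v$ is inactive under the posterior. Replacing the sum by a maximum gives a most probable hypothesis. □

The *current instance* consists of the posterior and the unvisited locations, with start $r$. We delete nodes of probability zero and all variables below them.

### 3.2 Informative Tours

For a node $y=(u,a)$, let $p_y=\Pr(h_u=a)$, and let $P_y$ denote probability conditioned on this event. The conditioning fixes $\xi$ along the path to $y$ and leaves its other coordinates independent. Write $P_y^S$ for the law of all readings on $S\subseteq X$. Let $Q_y(S)$ be the event that every variable below $y$ reads $0$ throughout $S$.

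For each variable $v$, define the random node

$$
Y_v=(u,h_u),\quad\text{where $u$ is the lowest active variable on the path from the root to $v$.}
$$

Thus $Y_v$ gives the value of $v$, or the reason that $v$ is inactive.

Nodes $y,y'$ *fork at $u$* if they lie at or below $(u,a)$ and $(u,a')$, respectively, for some $a\ne a'$. Any two distinct values of $Y_v$ fork. Define their *separation* on $S$ by

$$
D_{yy'}(S)=1-P_y\big(Q_{(u,a)}(S)\big)\,P_{y'}\big(Q_{(u,a')}(S)\big)\prod_{x\in S}\kappa\big(Z_{x,u}(a),Z_{x,u}(a')\big), \tag{2}
$$

and put $D_{yy}=0$.

A fork divides the variables into four groups: $u$ itself, those below $(u,a)$, those below $(u,a')$, and the remaining *common* variables. Under each of $P_y$ and $P_{y'}$, the four groups have independent readings. The common readings have the same law under both. The second group is silent under $P_{y'}$, and the third is silent under $P_y$.

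**Lemma 2.** *$D_{yy'}$ is a reward computable in polynomial time, and $1-\mathrm{BC}(P_y^S,P_{y'}^S)\ge D_{yy'}(S)/2$.*

*Proof.* Each of the three factors in (2) is the probability that $S$ misses a certain random subset of $X$. Draw the three subsets independently. Then $D_{yy'}(S)$ is the probability that $S$ meets their union, which is a reward. The first two factors are computed by the recursion in Lemma 1, with the conditioned values fixed and all readings on $S$ set to $0$.

Multiplying BC over the four groups gives

$$
\mathrm{BC}(P_y^S,P_{y'}^S)^2=P_y\big(Q_{(u,a)}(S)\big)\,P_{y'}\big(Q_{(u,a')}(S)\big)\prod_{x\in S}\mathrm{BC}\big(Z_{x,u}(a),Z_{x,u}(a')\big)^2 .
$$

By (1), this is at most $1-D_{yy'}(S)$, and the inequality follows. □

### 3.3 Algorithm

For a node $g=(v,a)$, let

$$
f_g(S)=\mathbb E_{y\sim Y_v}D_{yg}(S).
$$

This reward measures how well $S$ separates $g$ from a random alternative. It is at most $1-p_g$. Each round of FAId collects a constant fraction of a weighted sum of these upper bounds. Throughout the paper, $\eta=1/1000$.

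**Algorithm 1: FAId**, for noiseless instances. The parameter is $\delta\in(0,1)$, or $\delta=0$ for a purely factored instance.

1. If some hypothesis has posterior probability at least $1-\delta$, output it.
2. Give each node with $p_g<1$ a weight $w_g$. If $\delta=0$, take $w_g=1$. Otherwise take the integer power of two with $w_g\le\sqrt{p_g/(1-p_g)}<2w_g$. Other nodes have weight $0$.
3. Traverse the tour COVER$\big(\sum_g w_gf_g,\ \tfrac{\eta}{6}\sum_gw_g(1-p_g)\big)$.
4. Update the current instance and return to step 1.

## 4 Analysis

We first show that an adaptive policy's route is informative in an independent world (Lemmas 3 and 4). These two lemmas allow noise. We then bound the length of a round (Lemma 5) and the number of rounds (Lemmas 6 and 7).

Fix a deterministic policy, which may stop without an output. Let $S_t$ be its first $t$ locations and $S$ all the locations it visits. For forking or equal nodes $y,g$, let $\tau_{yg}$ be the first $t$ with $D_{yg}(S_t)>\eta$, or $\infty$ if there is none. The run *cut at $\tau_{yg}$* ends when that location has been chosen, before it is read. If $\tau_{yg}=\infty$, the cut run is the whole run.

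**Lemma 3.** *The laws under $P_y$ and $P_g$ of the run cut at $\tau_{yg}$ are within total variation distance $0.05$. Consequently, for every event $A$ determined by the output,*

$$
P_g(\tau_{yg}<\infty)\ge P_g(A)-P_y(A)-0.05. \tag{3}
$$

*Proof.* The case $y=g$ is trivial. Otherwise let the nodes fork at $u$, with values $a$ and $a'$. Form the *muted* run by giving the policy $0$ in place of every reading below $(u,a)$ or $(u,a')$, and cut it by the same rule. On the set $S'$ of locations read in this run, each factor in (2) is at least $1-\eta$.

Under $P_y$, the set $S'$ is independent of the readings below $(u,a)$, and the readings below $(u,a')$ are already $0$. The muted and true cut runs coincide if $Q_{(u,a)}(S')$ occurs. Hence they differ with probability at most $\eta$. The same holds under $P_g$.

To compare the two muted runs, fix all common readings. What remains is a decision tree that queries independent readings of $u$. Along each root-to-leaf path, the product of their Bhattacharyya coefficients is at least $1-\eta$, by (1). The coefficient of the two leaf distributions is at least the coefficient at the root times the smallest coefficient of a subtree. By induction on the tree, it is at least $1-\eta$. The muted runs are therefore within distance $\sqrt{2\eta}$. In total, the distance is at most $2\eta+\sqrt{2\eta}<0.05$.

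For (3), apply this bound to $A\cap\{\tau_{yg}=\infty\}$, which is determined by the cut run. □

The next lemma removes the conditioning on $g$, however improbable $g$ is.

**Lemma 4.** *For every variable $v$ and every value $g$ of $Y_v$,*

$$
\mathbb E_{y\sim Y_v}\Pr(\tau_{yg}<\infty)\ \ge\ \tfrac12\,\mathbb E_{y\sim Y_v}P_g(\tau_{yg}<\infty)-0.05,
$$

*where $\Pr$ refers to the unconditioned run.*

*Proof.* Draw $y,y'$ independently from the law of $Y_v$. Let $A_{yy'}$ be the event that $\tau_{yg}<\infty$ and $\tau_{yg}\le\tau_{y'g}$. Whenever $\tau_{yg}<\infty$, one of $A_{yy'}$ and $A_{y'y}$ occurs. By symmetry,

$$
\mathbb E_{y,y'}P_g(A_{yy'})\ge\tfrac12\,\mathbb E_yP_g(\tau_{yg}<\infty).
$$

For fixed $y,y'$, the event $A_{yy'}$ is determined by the run cut at $\tau_{y'g}$. Lemma 3, applied to $y'$ and $g$, gives

$$
P_{y'}(\tau_{yg}<\infty)\ge P_{y'}(A_{yy'})\ge P_g(A_{yy'})-0.05.
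$$

Now average over $y$ and $y'$. The average of $P_{y'}$ is the unconditioned law. □

A run *confirms* the node $(u,a)$ if its output assigns $a$ to $u$. To *truncate* a policy at $B$ is to stop it, without output, before any move that would take its travel above $B$. For the rest of this section, the instance is noiseless.

**Lemma 5.** *Suppose that an always-correct policy for the current instance travels more than $B$ with probability at most $0.01$. For any weights $w_g\ge0$, some tour of length at most $2B$ has $\sum_gw_gf_g\ge\frac\eta6\sum_gw_g(1-p_g)$.*

*Proof.* Truncate the policy at $B$. Its route $S$ closes to a tour of length at most $2B$. It suffices to show that $\mathbb Ef_g(S)\ge\eta(1-p_g)/6$ for each $g=(v,a)$.

For each value $y$ of $Y_v$, let $c_y=P_y(\text{confirm }y)$. Then $\sum_yp_y(1-c_y)\le0.01$. The policy never confirms a false node.

If $p_g>1/2$, then $c_g\ge0.98$. By (3), every $y\ne g$ has $\Pr(\tau_{yg}<\infty)\ge0.93\,p_g>1/6$, which suffices.

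If $p_g\le1/2$, use (3) with the roles exchanged to get $P_y(\tau_{yg}<\infty)\ge c_y-0.05$ for $y\ne g$. Lemma 3 then gives $P_g(\tau_{yg}<\infty)\ge c_y-0.1$. Thus

$$
\mathbb E_yP_g(\tau_{yg}<\infty)\ge0.9(1-p_g)-0.01\ge0.44.
$$

By Lemma 4, $\mathbb Ef_g(S)\ge0.17\eta>\eta/6$. □

For nested variables, separation from individual alternatives must be converted into separation from their mixture. Let $P_{\neg g}$ denote conditioning on the complement of node $g$.

**Lemma 6.** *If $p_g<1$, then for every fixed set $S$,*

$$
\frac{f_g(S)}{1-p_g}\le3\sqrt\Delta,\qquad\text{where }\Delta=\mathrm{TV}(P_g^S,P_{\neg g}^S).
$$

*Proof.* Let $g_1,\dots,g_k=g$ be the nodes on the path to $g$, with variables $u_1,\dots,u_k=v$. Draw $y\sim Y_v$ conditioned on $y\ne g$, and let $u_J$ be its variable. Then $y$ and $g$ fork at $u_J$. Put $b_j=1-P_g(Q_{g_j}(S))$, and let $\Omega$ be the support of $P_g^S$.

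Under $P_y$, the observation lies outside $\Omega$ if $u_J$ reads differently than under $g$, or if a variable below $y$ gives a nonzero reading. By (2), $D_{yg}(S)\le P_y(\Omega^c)+b_J$. Averaging gives

$$
\frac{f_g(S)}{1-p_g}\le\Delta+\mathbb E\,b_J .
$$

Let $A_j=\Omega\setminus Q_{g_j}(S)$, so $P_g(A_j)=b_j$. If $J\le j$, all variables below $g_j$ are inactive and $P_y(A_j)=0$. If $J>j$, couple $P_y$ and $P_g$ so that their common readings agree. When the observation under $P_y$ lies in $\Omega$, each of its nonzero readings also occurs under $P_g$. Hence $P_y(A_j)\le b_j$. It follows that

$$
\Delta\ge P_g(A_j)-P_{\neg g}(A_j)\ge b_jF(j),\qquad F(j)=\Pr(J\le j).
$$

If $\Delta=0$, then $b_J=0$ almost surely. Otherwise, $b_J>\sqrt\Delta$ implies $F(J)<\sqrt\Delta$, an event of probability at most $\sqrt\Delta$. In both cases $\mathbb E\,b_J\le2\sqrt\Delta$. Since $\Delta\le\sqrt\Delta$, the lemma follows. □

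**Lemma 7.** *From the start of any round, the conditional expected number of remaining rounds is at most $T$, where $T=O(\log N)$ if $\delta=0$ and $T=O(\log(N/\delta))$ otherwise.*

*Proof.* In each case we give a potential $\Psi\le N$ whose expectation shrinks by an absolute constant factor $1-c$ per round. Primes denote values after the round, and $S$ is its tour.

If $\delta=0$, all variables are roots. Let $\Psi=\sum_g(1-p_g)$, the number of nodes minus the number of variables. Here $f_g(S)$ is the probability that the round deletes $g$. The guarantee of COVER gives $\mathbb E\Psi'\le(1-\eta/12)\Psi$. Until the algorithm stops, $\Psi\ge1$.

If $\delta>0$, let $\phi_g=\sqrt{p_g(1-p_g)}$ and $\Psi=\sum_g\phi_g$. For $p_g<1$, put $t_g=f_g(S)/(1-p_g)$. Bayes' rule, (1) and Lemma 6 give

$$
\mathbb E\phi_g'=\phi_g\,\mathrm{BC}(P_g^S,P_{\neg g}^S)\le\phi_g\big(1-t_g^4/162\big).
$$

By the choice of weights,

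$$
\sum_g\phi_gt_g\ge\sum_gw_gf_g(S)\ge\frac\eta{12}\sum_gw_g(1-p_g)\ge\frac\eta{24}\Psi .
$$

Jensen's inequality yields $\sum_g\phi_gt_g^4\ge(\eta/24)^4\Psi$, which is the required contraction.

Until the algorithm stops, two independent posterior samples differ with probability greater than $\delta$. If they differ, some node belongs to the first and not the second. Hence $\delta<\sum_gp_g(1-p_g)\le\Psi$.

By Markov's inequality, the probability of more than $t$ further rounds is at most $N(1-c)^t$ in the first case and $N(1-c)^t/\delta$ in the second. Summing these bounds, each capped at 1, completes the proof. □

**Theorem 2.** *On the instances of Problem 1, FAId runs in deterministic polynomial time and has the following guarantees.*

*(a) On a purely factored instance, with $\delta=0$, it always identifies $h$, and its expected travel is $O(\log n\log N)\,C^*$.*

*(b) On any forest, with $\delta>0$, its output has posterior probability at least $1-\delta$, and its expected travel is $O(\log n\log(N/\delta))\,C^*$.*

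*Proof.* Let $\Gamma$ be the travel of a fixed optimal policy under the true hypothesis, so $\mathbb E\Gamma=C^*$. Let $\mathcal F_t$ be the history of FAId before round $t$. Let $B_t$ be the least $B$ with $\Pr(\Gamma>B\mid\mathcal F_t)\le0.01$.

We can simulate the optimal policy on the current instance by using recorded readings and skipping visited locations. By the triangle inequality, it travels at most $\Gamma$. Lemma 5 shows that the target in step 3 is attainable and that round $t$ costs at most $2\alpha B_t$.

Fix $z\ge0$. If $B_t>z$, the martingale $\Pr(\Gamma>z\mid\mathcal F_t)$ exceeds $0.01$. By the maximal inequality, this ever happens with probability at most $100\Pr(\Gamma>z)$. From the first such round, Lemma 7 allows at most $T$ rounds in expectation. Summing over the rounds executed,

$$
\mathbb E\sum_tB_t=\int_0^\infty\mathbb E\,\big|\{t:B_t>z\}\big|\,dz\le100\,T\,C^*.
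$$

The expected travel is thus at most $200\alpha TC^*$. Step 1 gives the stated confidence. Every tour has positive reward and so visits a new location. There are at most $n$ rounds, each taking polynomial time by Lemmas 1 and 2. □

## 5 Noisy Observations

Problem 2 raises two further difficulties. Lemma 6 fails under noise, because a mixture of distinguishable alternatives can imitate $g$. Also, an optimal policy may ignore rare alternatives that are expensive to check. We handle the first with an entropy potential, and the second by letting the robot guess at a price.

For each $v$, let $y,y'$ be independent copies of $Y_v$. With $\mathbb H$ denoting entropy in nats, define

$$
f(S)=\sum_v\mathbb E\,D_{yy'}(S),\qquad G=\sum_v\Pr(y\ne y'),\qquad\Phi=\sum_v\mathbb H(Y_v).
$$

Let $s_u$ count the variables in the subtree of $u$, including $u$. For $v$ in this subtree, $Y_v$ lies at or below $(u,a)$ exactly when $h_u=a$. Grouping pairs by their fork and averaging the two probabilities in (2) gives

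$$
f(S)=\sum_us_u\sum_{a\ne a'}p_{(u,a)}\,p_{(u,a')}\,D_{(u,a)(u,a')}(S), \tag{4}
$$

where the inner sum is over ordered pairs.

Let $a_u$ be a most probable value of $u$ in the current instance. Let $M_u$ be the event $h_u\notin\{a_u,\bot\}$, and put $e_u=\Pr(M_u)$. If $e_u>0$, add a *guess location* $x_u$, joined to $r$ by an edge of length $Le_u/2$. There, $u$ reads a nonzero symbol naming its value if $M_u$ occurs, and reads $0$ otherwise. All other variables read $0$.

The extended instance satisfies both sensing assumptions. Visiting $x_u$ makes $D=1$ for every pair that forks at $u$, so $f=G$ is attainable. The robot cannot actually visit a guess location. It assumes that all readings there are $0$.

**Algorithm 2: Noisy FAId**, with parameter $\delta\in(0,1)$. Repeat the following for $T=\lceil(52/\eta)\ln^2(2N^2/\delta)\rceil$ rounds, or until $G=0$. Then output a most probable hypothesis.

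1. Construct this round's guess locations and compute COVER$(f,\eta G/13)$ in the extended metric.
2. If the tours computed so far, including this one, have total length above $L$, stop with any output.
3. Traverse the real locations of the tour. Record $0$ at its guess locations.
4. Update the current instance. If the record has probability zero, stop with any output.

**Lemma 8.** *Let $R$ be the optimal risk of the current instance without guess locations. If $G>0$ and $R\le L/100$, some tour in the extended metric has length at most $300R$ and reward $f\ge\eta G/13$.*

*Proof.* Since $G>0$, we have $R>0$. Put $\beta=R/L\le0.01$. Truncate an optimal policy at $100R$, and let $S$ be its route. Let $\mathrm{Err}$ be the event that it outputs a wrong hypothesis. Then $\Pr(\mathrm{Err})\le\beta$, and it outputs the true hypothesis with probability at least $0.98$.

*Spread variables.* Call $v$ *spread* if no value of $Y_v$ has probability above $1/2$. Let $q$ be the number of spread variables. For such a $v$, average (3) over independent $y,g\sim Y_v$, with $A$ the event of confirming $g$. The first term averages to at least $0.98$. The second averages to $\sum_gp_g\Pr(\text{confirm }g)\le1/2$, since an output confirms at most one value of $Y_v$. Thus $\mathbb E_{y,g}P_g(\tau_{yg}<\infty)\ge0.43$. Lemma 4 gives $\mathbb E_{y,g}\Pr(\tau_{yg}<\infty)\ge0.165$, and so

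$$
\mathbb Ef(S)\ge\eta q/7. \tag{5}
$$

*Settled variables.* Call $u$ *settled* if $p_{(u,a_u)}>1/2$, and let $\mu=\sum_{u\text{ settled}}s_ue_u$. If $v$ is not spread, let $g$ be the value of $Y_v$ with $p_g>1/2$. Every node on the path to $g$ has the form $(u,a_u)$, with $u$ settled and $v$ in its subtree. Moreover, $\Pr(Y_v\ne g)$ is the sum of $e_u$ along this path. Two copies of $Y_v$ differ with probability at most $2\Pr(Y_v\ne g)$. Therefore

$$
G\le q+2\mu. \tag{6}
$$

Order the settled variables with $e_u>0$ by nonincreasing $s_u$. Let $U$ be the longest prefix with $\sum_{u\in U}e_u\le100\beta$, and let $U'$ be the rest. The set $S^+=S\cup\{x_u:u\in U\}$ has a tour of length at most $200R+100R$.

Let $W=\sum_{u\in U'}s_u\mathbf 1_{M_u}$. We claim that

$$
\mathbb E[W\mathbf 1_{\mathrm{Err}}]\le0.23\mu. \tag{7}
$$

This is trivial if $U'$ is empty. Otherwise let $s=\max_{u\in U'}s_u$. Maximality of $U$ gives $\mu\ge100\beta s$. A settled variable is active with probability above $1/2$, so $M_u$ is contained in the event $\xi_u\ne a_u$, of probability at most $2e_u$. The latter events are independent. Hence $\mathbb EW^2\le s\mu+4\mu^2$. By Cauchy–Schwarz,

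$$
\mathbb E[W\mathbf 1_{\mathrm{Err}}]^2\le\beta(s\mu+4\mu^2)\le0.05\mu^2,
$$

which proves (7).

Now consider the term of a settled $u$ in (4). Put $g=(u,a_u)$. For each other node $y$ of $u$, the pairs $(y,g)$ and $(g,y)$ have total weight $2p_gp_y\ge p_y$. If $u\in U$, the term of $u$ in $f(S^+)$ is thus at least $s_ue_u$.

If $u\in U'$, note that $P_g(\text{confirm }g)\ge0.96$ and $P_y(\text{confirm }g)\le P_y(\mathrm{Err})$. From (3) and $p_g>1/2$,

$$
\mathbb E\,D_{yg}(S)\ge\tfrac\eta2\big(0.91-P_y(\mathrm{Err})\big).
$$

The expected term of $u$ is therefore at least $\frac\eta2s_u\big(0.91e_u-\Pr(\mathrm{Err}\cap M_u)\big)$. Summing over $U\cup U'$ and using (7),

$$
\mathbb Ef(S^+)\ge\tfrac\eta2(0.91-0.23)\mu\ge\eta\mu/3.
$$

Together with (5) and (6), this gives $\eta G\le13\,\mathbb Ef(S^+)$. Some realization of $S^+$ is the required tour. □

We first analyze an *ideal robot*. It sees the true readings at guess locations and ignores step 2.

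**Lemma 9.** *The ideal robot errs with probability at most $\delta$.*

*Proof.* Let $S$ be the tour of a round and $P^S$ the unconditioned law of its readings. The expected drop in $\mathbb H(Y_v)$ is

$$
\mathbb E_y\mathrm{KL}(P_y^S\,\|\,P^S)\ge\mathbb E_y\Big\|\sqrt{P_y^S}-\sqrt{P^S}\Big\|_2^2\ge\tfrac12\,\mathbb E_{y,y'}\Big\|\sqrt{P_y^S}-\sqrt{P_{y'}^S}\Big\|_2^2\ge\tfrac12\,\mathbb E\,D_{yy'}(S).
$$

The three steps use (1), the fact that the mean minimizes expected squared distance, and Lemma 2. Deleting variables only lowers $\Phi$. Since $f(S)\ge\eta G/26$, we get $\mathbb E\Phi'\le\Phi-\eta G/52$.

Let $\theta=\delta/(2N)$. For a variable $v$, let $b$ be one minus the largest probability of a value of $Y_v$. Then $b\le\Pr(y\ne y')$. Fano's inequality and $b\ln(\theta/b)\le\theta-b$ give

$$
\mathbb H(Y_v)\le b\ln(N/b)+b\le b\ln(N/\theta)+\theta.
$$

Thus $\Phi\le G\ln(2N^2/\delta)+\delta/2$. With $\lambda=\eta/(52\ln(2N^2/\delta))$, we obtain

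$$
\mathbb E\Phi'-\delta/2\le(1-\lambda)(\Phi-\delta/2).
$$

This also holds for an empty round when $G=0$. Initially $\Phi\le N^2$, so $\mathbb E\Phi\le\delta$ after $T$ rounds.

The posterior error of a most probable hypothesis is at most the probability that two posterior samples differ. That probability is at most $G$. Finally, $G\le\Phi$ because $1-p\le\ln(1/p)$. □

**Theorem 3.** *For every forest instance with separate readings and silent inactive variables, Noisy FAId runs in deterministic time polynomial in the input size and $\log(1/\delta)$. Its risk is at most*

$$
O\big(\log(n+N)\log^2(N/\delta)\big)\,R^*+\delta L.
$$

*Consequently, Problem 2 has a polynomial-time $O(\log(n+N)\log^2(NL/d_0))$-approximation, where $d_0=\min_{x\in X}d(r,x)$.*

*Proof.* Let $\ell_t$ be the length of the ideal robot's $t$th tour, and $R_t$ the optimal risk of its current instance before that round. Simulating an optimal policy with recorded readings shows that $\mathbb ER_t\le R^*$.

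If $R_t\le L/100$, Lemma 8 gives $\ell_t\le300\alpha R_t$, where now $\alpha=O(\log(n+N))$. Otherwise $L<100R_t$. In both cases $\min(L,\ell_t)\le300\alpha R_t$. Hence $\Lambda=\min(L,\sum_t\ell_t)$ satisfies

$$
\mathbb E\Lambda\le300\alpha TR^*.
$$

Call round $t$ *affordable* if $\ell_1+\dots+\ell_t\le L$. This is determined before its readings are taken. Let $A$ be the event that a guess location gives a nonzero reading in an affordable round. Each $x_u$ on a tour contributes $Le_u$ to its length. A union bound gives

$$
L\Pr(A)\le\mathbb E\sum_{t\text{ affordable}}\ell_t\le\mathbb E\Lambda.
$$

Outside $A$, the real and ideal robots agree through all affordable rounds. The real robot travels at most $\Lambda$. It then either gives the ideal robot's output, or stops in step 2, in which case its penalty is at most $L=\Lambda$. On $A$, step 2 still limits its travel to $L$, so it pays at most $2L$. By Lemma 9, its risk is at most

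$$
2\,\mathbb E\Lambda+\delta L+2L\Pr(A)\le1200\alpha TR^*+\delta L.
$$

Every posterior can be computed from the original prior and polynomially many recorded readings, which gives the time bound.

For the last claim, a policy that moves pays at least $d_0$. If answering immediately has risk at most $d_0$, it is therefore optimal. Otherwise $R^*\ge d_0$ and $L>d_0$, and we take $\delta=d_0/(2L)$. □

## 6 Limits of the Representation

We now show that none of four restrictions in Theorems 2 and 3 can simply be removed.

A *label cover* instance consists of a bipartite graph $(W,E)$, an alphabet $\Sigma$, and nonempty relations $\Pi_e\subseteq\Sigma^2$. A labeling of $W$ satisfies $e=ww'$ if its pair of labels lies in $\Pi_e$.

**Theorem 4** (Arora et al. 1998; Raz 1998). *Fix $\gamma\in(0,1)$. Unless NP has randomized quasi-polynomial-time algorithms, no randomized polynomial-time algorithm distinguishes satisfiable label cover instances of size $m$ from those in which every labeling satisfies at most a $2^{-\log^{1-\gamma}m}$ fraction of the edges. The graph may be assumed regular.*

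For regularity, start from the biregular construction of Feige (1998) and duplicate vertices to equalize the two sides.

**Theorem 5.** *Fix $\epsilon\in(0,1)$, and assume that NP has no randomized quasi-polynomial-time algorithms. No polynomial-time policy achieves ratio $2^{\log^{1-\epsilon}(n+N)}$ for any of the following:*

*(a) Problem 1 with two levels of variables;*

*(b) Problem 2 when inactive variables may give random readings;*

*(c) Problem 2 with separate noiseless readings, when the prior is a star-shaped Bayesian network;*

*(d) Problem 2 with independent variables and noiseless readings, when a reading may depend on two variables.*

*In (b)–(d), this holds with $L/d_0$ polynomial in $n+N$.*

*Proof.* Take $\gamma<\epsilon$ and $k=\lfloor2^{(\log^{1-\gamma}m)/5}\rfloor$. In a negative instance, every labeling satisfies at most a $k^{-5}$ fraction of the edges. In particular, $|E|\ge k^5$.

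Use a star metric centered at $r$. It has a *label location* $(w,a)$ at distance $1$ for each $w\in W$ and $a\in\Sigma$, and a location $z_e$ at distance $|W|$ for each edge. A *triple* is $(e,a,b)$ with $e=ww'$ and $(a,b)\in\Pi_e$. Its two locations are $(w,a)$ and $(w',b)$. A route *touches* $e$ if it visits $z_e$ or both locations of a triple of $e$.

We claim that in a negative instance, a route of length at most $k|W|$ touches at most a $4/k$ fraction of the edges. The counting is standard (Kortsarz, 2001). The route visits at most $k$ edge locations and $k|W|$ label locations. Vertices with more than $k^2$ visited labels number at most $|W|/k$, so they meet at most $2|E|/k$ edges. Give every other vertex a random visited label, if it has one. Each remaining edge touched through a triple is satisfied with probability at least $k^{-4}$, so there are at most $|E|/k$ such edges. Since $k\le|E|/k$, the claim follows.

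*Case (a).* The root takes a null value with probability $1/2$, and is otherwise a uniform edge. It reads $1$ at $z_e$ if its value is $e$. The node $e$ has a child for each triple of $e$, uniform over that triple's two locations. When active, the child reads $1$ at the location it names, and reveals its value at $z_e$. All other readings are $0$.

In a satisfiable instance, visit the labels of a satisfying labeling. If a child of $e$ is heard, go to $z_e$. Otherwise the root is null. Thus $C^*\le3|W|$.

When the root is null, an untouched edge cannot be excluded, since each of its children could name an unvisited location. In a negative instance, an exact policy therefore travels more than $k|W|$ on the null hypothesis. In a satisfiable instance, a policy with ratio $k/18$ does so with probability at most $1/3$. One simulated run distinguishes the cases.

*Cases (b)–(d).* A root variable holds a uniform edge $e^*$. It reads $1$ at $z_{e^*}$ and $0$ elsewhere. Each triple displays one *share* from $\{1,\dots,|E|\}$ at each of its two locations. Given $e^*$, different triples are independent and each share is uniform. The two shares are equal if the triple belongs to $e^*$, and independent otherwise. Location $z_{e^*}$ reveals the whole hypothesis, and all remaining readings are $0$. We realize this with one variable per triple, as follows.

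- In (b), the variable is a uniform child of the node $e$. Both label locations display its value when it is active, and independent uniform noise when it is inactive. Location $z_e$ displays its value when it is active.
- In (c), the variable has the root as its Bayesian parent. Its value consists of a copy of $e^*$ and the two shares. Location $z_{e'}$ displays this value when the copy equals $e'$.
- In (d), the variable is an independent uniform pair $(s,s')$. The first location displays $s$. The second displays $s$ if the triple belongs to $e^*$, and $s'$ otherwise. Location $z_{e'}$ displays the pair when $e^*=e'$.

Set $L=k|W|$. In a satisfiable instance, visit a satisfying labeling. Then visit $z_e$ for each edge whose selected triple showed equal shares. There are at most two such edges in expectation, and $e^*$ is among them. So $R^*\le6|W|$. By Markov's inequality, a policy with ratio $k/18$ answers correctly within travel $L$ with probability at least $2/3$.

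For a negative instance, consider a null world in which all shares are independent and every $z_e$ reads $0$. A true run can be coupled with a null run until it touches $e^*$. The null run is independent of $e^*$. Within travel $L$, it touches $e^*$ with probability at most $4/k$ and names it with probability at most $1/|E|$. Any policy therefore answers correctly within travel $L$ with probability at most $5/k$. Again one simulated run distinguishes the cases.

All the constructions have size polynomial in $m$. For large $m$, we have $k/18\ge2^{\log^{1-\epsilon}(n+N)}$, and the theorem follows from Theorem 4. □

## 7 Conclusion

For AND/OR forests with separate readings and silent inactive variables, adaptive IPP can be approximated in terms of the size of the description, however many hypotheses it generates. Independent noiseless variables can be identified exactly with a nearly optimal ratio. Nesting and noise admit polylogarithmic guarantees when errors are allowed or priced. Theorem 5(c) shows that tractable inference alone does not suffice for such guarantees.

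These results are theoretical. The constants in the proofs are very large, and FAId has not been tested experimentally. The model also assumes that the robot knows which variable produced each reading. It remains open whether restricted forms of occlusion or uncertain data association can be accommodated, and whether the extra logarithm in Theorem 3 is necessary.
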